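\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\renewcommand{\H}{\mathcal{H}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\wto}{\rightharpoonup}

\title{Sets of Positive Essential Reach with applications to Volterra Sweeping Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce the essential reach of a closed subset of a Hilbert space, a variant of Federer's reach that ignores what happens on compact sets. Uniformly prox-regular sets and ball-compact sets have positive essential reach. The property is preserved by finite unions, products, sums with compact sets, and qualified intersections and inverse images. We prove that Volterra sweeping processes driven by such sets have solutions, and we extend the result to state-dependent sets. This joins the two classical existence theories and covers sets belonging to neither, such as finite unions of convex sets and sparsity constraints. For positively $\alpha$-far sets of positive essential reach, we also prove that the Galerkin-like method converges, up to a subsequence, for every orthonormal basis.

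We finish with a weakly compact Lipschitz moving set for which the sweeping process has no solution. It shows that our integrability condition on the essential reach is sharp.
\end{abstract}

\section{Introduction}

A sweeping process describes a point that is pushed, in a normal direction, by a moving set. Moreau \cite{Moreau} solved the problem for convex sets in a Hilbert space. For nonconvex sets, the existence theory has developed along two separate lines. In the first, the sets are uniformly prox-regular, and the hypomonotonicity of the normal cone makes the approximate solutions a Cauchy sequence (see \cite{CG,BHT}). In the second, the sets may be very irregular, but they are finite-dimensional or ball-compact, and a solution comes from the Arzel\`a--Ascoli theorem (see \cite{Benabdellah,CG,Thibault,JV-alpha,JV-regular}). The same division appears in recent work on numerical schemes \cite{GV} and on Volterra perturbations \cite{JNV,JT}. The exceptions known to us use a directional form of prox-regularity \cite{BV} or an order structure \cite{CMS}. In infinite dimensions, we know of no result that covers even the union of two moving convex sets.

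Let $\H$ be a real separable Hilbert space, let $I=[0,T]$, and consider
\begin{equation}\label{SP}
\left\{
\begin{aligned}
\dot x(t)&\in -N(C(t,x(t));x(t))+F(t,x(t))+\int_0^t g(t,s,x(s))\,ds\quad\text{a.e. }t\in I,\\
x(0)&=x_0\in C(0,x_0),
\end{aligned}\right.
\end{equation}
where $N$ is the Clarke normal cone. P\'erez-Aros, Torres-Valdebenito and Vilches \cite{PTV} studied \eqref{SP} with the Galerkin-like method of \cite{JV-Galerkin}. Their Compactness Principle asks only that the approximate states be relatively compact. For unconstrained inclusions they deduce this from a compactness or a monotonicity condition on $F$, but for \eqref{SP} they require the moving sets themselves to be ball-compact. This suggests the following question. \emph{How much compactness does the moving set need? Is it enough that its failure to be prox-regular be compact, in a suitable sense?}

In the first part of the paper, we give this a meaning. A closed set $S$ has \emph{essential reach} at least $1/\kappa$ if
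\[
\limsup_n\,\langle v_n,z-z_n\rangle\le\kappa\limsup_n\|z_n-z\|^2
\]
whenever $z_n\in S$ converges weakly to $z$ and $v_n$ is a proximal normal at $z_n$ of norm at most one. The essential reach is at least the reach, and it is infinite for ball-compact sets. Unlike the reach, it is not destroyed by finite unions or by adding a compact set (Theorem \ref{calculus}). For the uniformly subsmooth sets used in \cite{PTV}, it is characterized by Federer's Lipschitz estimate for the metric projection, with distances replaced by the measure of noncompactness (Theorem \ref{projection}).

In the second part, we answer the question affirmatively. An absolutely continuous moving set whose essential reach is bounded away from zero generates a solvable Volterra sweeping process, with no other regularity or compactness assumption on the sets (Corollary \ref{cor-main}). The general statement, Theorem \ref{main}, allows state-dependent sets. Together with Remark \ref{rem-compact}, it contains the existence assertions of \cite[Theorems 5.1 and 5.2]{PTV} and of \cite[Theorem 7]{JNV}. The novelty lies in the class of moving sets and is already present when $F\equiv\{0\}$ and $g\equiv0$. We also show that the Galerkin-like approximations converge without ball-compactness (Theorem \ref{galerkin}).

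In the third part, we show that the hypothesis cannot be dropped. Convex sets and ball-compact sets are both weakly closed, so one might expect weak closedness to suffice. Theorem \ref{counter} disproves this with a weakly compact union of segments whose essential reach at time $t$ is $t$.

Several of our tools are borrowed. The inequality above is related to Browder's condition $(S)_+$, which was applied to differential inclusions in \cite{CCL}. Testing an approximate solution against its weak limit and using Fatou's lemma is a standard device for pseudomonotone evolution equations (see \cite{Hirano}). The replacement of the normal cone by the subdifferential of the distance function comes from \cite{Thibault,HJT}.

Section \ref{sec-prelim} collects preliminary material, and Section \ref{sec-reach} develops the essential reach. The hypotheses on the data and the lemmas behind the construction are in Section \ref{sec-hyp}. Existence is proved in Section \ref{sec-main}, the Galerkin-like method is treated in Section \ref{sec-galerkin}, and the counterexample is given in Section \ref{sec-counter}.

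\section{Mathematical preliminaries}\label{sec-prelim}

We write $\B$ for the closed unit ball and $\wto$ for weak convergence. A subscript $w$ indicates the weak topology. A set is \emph{ball-compact} if it meets every closed ball in a compact set.

\subsection{Elements of differential inclusions}

The next statement is \cite[Lemma 2.2]{PTV}, except for its last assertion, which follows from Mazur's lemma.

\begin{lemma}\label{weak}
Let $x_n\colon I\to\H$ be absolutely continuous, with $x_n(0)\to x_0$ and $\|\dot x_n\|\le\psi\in L^1(I)$. Along a subsequence, $x_n(t)\wto x(t)$ for all $t$ and $\dot x_n\wto\dot x$ in $L^1(I;\H)$, where $x$ is absolutely continuous. Moreover, for a.e. $t$,
\begin{equation}\label{mazur}
\langle\dot x(t),p\rangle\le\limsup_n\,\langle\dot x_n(t),p\rangle\quad\text{for all }p\in\H.
\end{equation}
\end{lemma}

\subsection{Elements of nonlinear analysis}

Given an orthonormal basis, $P_n$ is the orthogonal projector onto the span of its first $n$ vectors. The Hausdorff measure of noncompactness $\beta(A)$ is the infimum of the radii $r$ such that finitely many balls of radius $r$ cover $A$. We recall two standard facts.

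\begin{lemma}\label{beta}
Let $A\subset\H$ be nonempty and bounded.
\begin{enumerate}[label=(\roman*)]
\item $\beta(A)=\sup\{\limsup_n\|z_n-z\|: z_n\in A,\ z_n\wto z\}$. In particular, $\beta(\{z_n:n\in\mathbb N\})=\limsup_n\|z_n-z\|$ if $z_n\wto z$.
\item If $w_n\in A$ and $u_n\wto0$, then $\limsup_n\langle w_n,u_n\rangle\le\beta(A)\limsup_n\|u_n\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $z_n\wto z$, then
\begin{equation}\label{opial}
\limsup_n\|z_n-p\|^2=\limsup_n\|z_n-z\|^2+\|z-p\|^2\quad\text{for all }p\in\H.
\end{equation}
Given a finite cover of $A$ by balls, every sequence in $A$ has a subsequence in one of them. Taking for $p$ the center of that ball, we get the inequality $\ge$ in (i). We also get (ii), because $\langle p,u_n\rangle\to0$. Conversely, since $P_n(A)$ is relatively compact, there are $z_n\in A$ with $\|z_n-P_nz_n\|\ge\beta(A)-1/n$. Along a subsequence $z_n\wto z$, and $\|z_n-P_nz_n\|\le\|z_n-z\|+\|z-P_nz\|$ gives the other inequality in (i).
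\end{proof}

\subsection{Tools from variational analysis}

Let $S\subset\H$ be nonempty and closed, with distance function $d_S$ and metric projection $\Proj_S$. A vector $v$ belongs to the proximal normal cone $N^P(S;z)$ if $z\in\Proj_S(z+sv)$ for some $s>0$. We set
\[
N_1(S;z):=N^P(S;z)\cap\B .
\]
The set $S$ is \emph{$\rho$-uniformly prox-regular} if $\langle v,y-z\rangle\le\frac1{2\rho}\|y-z\|^2$ for all $y,z\in S$ and $v\in N_1(S;z)$. This means that its reach is at least $\rho$ (see \cite{Federer,PRT}).

We denote the proximal and Clarke subdifferentials by $\partial^P$ and $\partial$. We use the following facts (see \cite[Chapters 1 and 2]{CLSW}, and \cite{BT} for the equality in (P2)).
\begin{enumerate}[label=(P\arabic*)]
\item The points $y$ with $\Proj_S(y)\ne\emptyset$ are dense in $\H$.
\item If $z\in S$, then $N_1(S;z)=\partial^Pd_S(z)\subset\partial d_S(z)\subset N(S;z)\cap\B$.
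\item If $y\notin S$ and $w\in\partial^Pd_S(y)$, then $\|w\|=1$ and $y-d_S(y)w\in\Proj_S(y)$.
\item The set $\partial d_S(y)$ is the closed convex hull of the weak limits of sequences $w_k\in\partial^Pd_S(y_k)$ with $y_k\to y$. The graph of $\partial d_S$ is sequentially closed in $\H\times\H_w$.
\end{enumerate}

\begin{lemma}\label{approx}
Let $y,p\in\H$, $v\in\partial d_S(y)$ and $\delta>0$. There are $z\in S$ and $w\in N_1(S;z)$ such that $\|y-z-d_S(y)w\|\le\delta$ and $\langle v,p\rangle\le\langle w,p\rangle+\delta$. Consequently,
\begin{equation}\label{semiconcave}
d_S(y+p)^2\le d_S(y)^2+2d_S(y)\langle v,p\rangle+\|p\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By (P4), there are $y'\in y+\frac\delta2\B$ and $w\in\partial^Pd_S(y')$ with $\langle v,p\rangle\le\langle w,p\rangle+\delta$. By (P2) and (P3), we can take $z:=y'-d_S(y')w$. To obtain \eqref{semiconcave}, apply this to $-p$, use $d_S(y+p)\le\|d_S(y)w+p\|+\delta$, and let $\delta\to0$.
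\end{proof}

A family $\mathcal S$ of closed sets is \emph{equi-uniformly subsmooth} if for every $\tau>0$ there is $\delta>0$ such that $\langle v,y-z\rangle\le\tau\|y-z\|$ whenever $S\in\mathcal S$, $y,z\in S$, $\|y-z\|<\delta$ and $v\in N(S;z)\cap\B$. A single set with this property is \emph{uniformly subsmooth}. Normals to such sets can be transferred to any nearby set.

\begin{lemma}\label{transfer}
Let $\mathcal S$ be equi-uniformly subsmooth and $\varepsilon\in\,]0,1]$. There exist $s\in\,]0,\varepsilon]$ and $\delta>0$ with the following property. If $S\in\mathcal S$, $z\in S$, $v\in N_1(S;z)$, and $S'$ is a closed set with $|d_S-d_{S'}|\le\delta$ on $z+\B$, then there are $z'\in S'$ and $v'\in\B$ such that
\[
z'\in\Proj_{S'}(z'+sv'),\qquad\|z'-z\|\le\varepsilon,\qquad\|v'-v\|\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Put $\tau:=(\varepsilon/8)^2$. Choose $0<s\le\min\{\varepsilon,1/3\}$ so that the subsmoothness inequality holds for $\|y-z\|\le3s$, and put $\delta:=\tau s$. By (P1), there is $w\in z+sv+\delta\B$ with a nearest point $z'$ in $S'$. Since $d_{S'}(z+sv)\le s\|v\|+\delta$, we have $\|z'-z-sv\|\le s\|v\|+3\delta$. In particular $z'\in z+\B$, so there is $y\in S$ with $\|y-z'\|\le2\delta$. Then $\|y-z-sv\|\le s\|v\|+5\delta$ and $\|y-z\|\le3s$. Squaring the first of these inequalities gives
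\[
\|y-z\|^2\le2s\langle v,y-z\rangle+10s\delta+25\delta^2\le17\tau s^2 .
\]
Hence $\|z'-z\|\le7\sqrt\tau\,s$ and $\|(w-z')/s-v\|\le8\sqrt\tau=\varepsilon$. Take for $v'$ the projection of $(w-z')/s$ onto $\B$.
\end{proof}

\section{Sets of positive essential reach}\label{sec-reach}

\begin{definition}\label{def}
Let $S\subset\H$ be nonempty and closed. We denote by $\kappa(S)$ the least $\kappa\ge0$ such that
\begin{equation}\label{ess}
\limsup_n\,\langle v_n,z-z_n\rangle\le\kappa\limsup_n\|z_n-z\|^2
\end{equation}
whenever $z_n\in S$, $z_n\wto z$ and $v_n\in N_1(S;z_n)$. If there is no such number, we put $\kappa(S)=+\infty$. The \emph{essential reach} of $S$ is $1/\kappa(S)\in[0,+\infty]$.
\end{definition}

The limit $z$ is not required to belong to $S$.

\begin{remark}\label{rem-sub}
To verify an inequality such as \eqref{ess}, we may pass to a subsequence along which the left-hand side is a limit, and then to any further subsequence. We do so without comment. We also note that \eqref{ess} is stable under small errors. Suppose that $z_n'\wto z'$, $v_n'\in\B$, $\|z_n'-z_n\|\le\varepsilon$ and $\|v_n'-v_n\|\le\varepsilon$. Then $\|z'-z\|\le\varepsilon$, so
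\begin{equation}\label{errors}
\begin{aligned}
\|z_n'-z'\|&\le\|z_n-z\|+2\varepsilon,\\
\langle v_n,z-z_n\rangle&\le\langle v_n',z'-z_n'\rangle+\varepsilon\|z_n-z\|+2\varepsilon .
\end{aligned}
\end{equation}
\end{remark}

\begin{proposition}\label{basic}
Let $S\subset\H$ be nonempty and closed.
\begin{enumerate}[label=(\roman*)]
\item If $S$ is $\rho$-uniformly prox-regular, then $\kappa(S)\le1/\rho$. If $S$ is convex, then $\kappa(S)=0$.
\item If $S$ is ball-compact, then $\kappa(S)=0$.
\item If, for some orthonormal basis, $S$ contains the segment $[P_kz,z]$ for all $z\in S$ and $k\in\mathbb N$, then $\kappa(S)=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $z_n,v_n,z$ be as in Definition \ref{def}, with $\|z_n-z\|\to\omega$.

(i) Let $m\to\infty$ in $\langle v_n,z_m-z_n\rangle\le\frac1{2\rho}\|z_m-z_n\|^2$. By \eqref{opial}, we get $\langle v_n,z-z_n\rangle\le\frac1{2\rho}(\omega^2+\|z_n-z\|^2)$, and the right-hand side tends to $\omega^2/\rho$.

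(ii) Here $z_n\to z$, so the left-hand side of \eqref{ess} is zero.

(iii) Since $v_n$ is a proximal normal and $[P_kz_n,z_n]\subset S$, we have $\langle v_n,P_kz_n-z_n\rangle\le0$. Thus $\langle v_n,z-z_n\rangle\le\|z-P_kz_n\|$. Let $n\to\infty$ and then $k\to\infty$.
\end{proof}

For instance, the unit sphere of an infinite-dimensional space has essential reach $1$: use (i) and take $z_n=-v_n$ orthonormal.

\subsection{The distance function and the metric projection}

Inequality \eqref{ess} extends to Clarke subgradients on a tube around $S$.

\begin{proposition}\label{tube}
Let $\kappa(S)\le\kappa<+\infty$, $\delta\ge0$ and $\kappa\delta<1$. If $y_n\wto y$, $d_S(y_n)\le\delta$ and $v_n\in\partial d_S(y_n)$, then
\[
\limsup_n\,\langle v_n,y-y_n\rangle\le\frac{\kappa}{1-\kappa\delta}\limsup_n\|y_n-y\|^2 .
\]
\end{proposition}

\begin{proof}
We may assume that $d_S(y_n)\to s\le\delta$. By Lemma \ref{approx}, there are $z_n\in S$ and $w_n\in N_1(S;z_n)$ with $y_n-z_n-sw_n\to0$ and $\langle v_n,y-y_n\rangle\le\langle w_n,y-y_n\rangle+1/n$. We may also assume that $z_n\wto z$, $w_n\wto w$, and that the limits
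\begin{equation}\label{abc}
a:=\lim_n\|z_n-z\|^2,\qquad b:=\lim_n\,\langle w_n,z-z_n\rangle,\qquad c:=\lim_n\|w_n-w\|^2
\end{equation}
exist. Then $b\le\kappa a$, $b^2\le ac$, $y=z+sw$, and
\begin{equation}\label{abc2}
\langle w_n,y-y_n\rangle\to b-sc,\qquad\|y_n-y\|^2\to a-2sb+s^2c .
\end{equation}
If $b\le0$, there is nothing to prove. Otherwise $a>0$, and the assertion follows from
\begin{align*}
\kappa(a-2sb+s^2c)-(1-\kappa s)(b-sc)&=\kappa a-b-\kappa sb+sc\\
&\ge(\kappa a-b)(1-sb/a)\ge0 .\qedhere
\end{align*}
\end{proof}

The projection onto a set of reach $1/\kappa$ is $(1-\kappa\delta)^{-1}$-Lipschitz on $\{d_S\le\delta\}$ (see \cite{Federer,PRT}). As noted in \cite[Lemma 3]{JNV}, this gives \eqref{federer} below for prox-regular sets. In fact, \eqref{federer} is a property of the essential reach.

\begin{theorem}[Metric characterization]\label{projection}
Let $S$ be nonempty and closed, and let $0\le\kappa<+\infty$. If $\kappa(S)\le\kappa$, then
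\begin{equation}\label{federer}
\beta(\Proj_S(A))\le\frac{\beta(A)}{1-\kappa\delta}
\end{equation}
for all $\delta>0$ with $\kappa\delta<1$ and all bounded sets $A\subset\{d_S\le\delta\}$. If $S$ is uniformly subsmooth, the converse also holds.
\end{theorem}

\begin{proof}
Let $y_n\in A$ and $z_n\in\Proj_S(y_n)$, with $y_n\wto y$, $z_n\wto z$ and $\|z_n-z\|\to\omega$. Since $(y_n-z_n)/\delta\in N_1(S;z_n)$, inequality \eqref{ess} and Lemma \ref{beta}(i) give
\[
(1-\kappa\delta)\omega^2\le\liminf_n\,\langle y_n-y,z_n-z\rangle\le\beta(A)\,\omega .
\]
A second application of Lemma \ref{beta}(i) proves \eqref{federer}.

For the converse, let $z_n,v_n,z$ be as in Definition \ref{def}, and let $\varepsilon\in\,]0,1]$ satisfy $\kappa\varepsilon<1$. Lemma \ref{transfer} with $S'=S$ provides $z_n'$, $v_n'$ and a number $s\le\varepsilon$ independent of $n$. Along a subsequence, define $a,b,c$ by \eqref{abc} for the pairs $(z_n',v_n')$. Note that $c\le1$. By \eqref{abc2} and \eqref{federer}, applied to $A=\{z_n'+sv_n':n\in\mathbb N\}$,
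\[
(1-\kappa s)^2a\le a-2sb+s^2 .
\]
Hence $b\le\kappa a+\varepsilon/2$. Using \eqref{errors} and letting $\varepsilon\to0$, we obtain \eqref{ess}.
\end{proof}

\subsection{Calculus rules and examples}

\begin{theorem}[Stability of the essential reach]\label{calculus}
All the sets below are assumed nonempty and closed.
\begin{enumerate}[label=(\roman*)]
\item Both $\kappa(S_1\cup S_2)$ and $\kappa(S_1\times S_2)$ are at most $\max\{\kappa(S_1),\kappa(S_2)\}$.
\item If $K$ is compact, then $\kappa(S+K)\le\kappa(S)$.
\item Let $Y$ be a Banach space, $\Phi\colon\H\to Y$, $Z\subset Y$ and $S=\Phi^{-1}(Z)$. Assume that $d_S\le\ell\,d_Z\circ\Phi$ on a neighborhood of $S$, for some $\ell>0$.
\begin{enumerate}[label=(\alph*)]
\item If $\Phi$ is linear and compact, then $\kappa(S)=0$.
\item If $Y$ is a separable Hilbert space, $\kappa(Z)<+\infty$, and $\Phi$ is $\Lambda$-Lipschitz with an $M$-Lipschitz derivative, then $\kappa(S)\le\ell(M+\Lambda^2\kappa(Z))$.
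\end{enumerate}
\item If $d_{S_1\cap S_2}\le\ell\,(d_{S_1}^2+d_{S_2}^2)^{1/2}$ on a neighborhood of $S_1\cap S_2$, then $\kappa(S_1\cap S_2)\le2\ell\max\{\kappa(S_1),\kappa(S_2)\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z_n,v_n,z$ be as in Definition \ref{def} for the set in question, with $\|z_n-z\|\to\omega$.

(i) For the union, we may assume that all the $z_n$ lie in the same $S_i$, and then $v_n\in N_1(S_i;z_n)$. For the product, the components satisfy $v_n^i\in N_1(S_i;z_n^i)$. We may assume that both norms $\|z_n^i-z^i\|$ converge, and we add the two inequalities \eqref{ess}.

(ii) Write $z_n=s_n+k_n$ with $s_n\in S$ and $k_n\in K$. We may assume that $k_n\to k$. Since $S+k_n\subset S+K$, we have $v_n\in N_1(S;s_n)$. Now apply \eqref{ess} to $s_n\wto z-k$.

(iii) By (P2) and the error bound, $v_n$ is a proximal subgradient of $\ell\,d_Z\circ\Phi$ at $z_n$. Put $p_n:=\Phi(z_n)$. Clarke's chain rule \cite[Theorem 2.3.10]{Clarke} gives $w_n\in\partial d_Z(p_n)$ such that
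\[
\langle v_n,z-z_n\rangle=\ell\,\langle w_n,D\Phi(z_n)(z-z_n)\rangle .
\]
In case (a), this tends to $0$. In case (b), we may assume that $p_n\wto p$. Taylor's formula at $z$ and the weak lower semicontinuity of the norm give $\|p-\Phi(z)\|\le M\omega^2/2$. Taylor's formula at $z_n$ then gives
\[
\limsup_n\|D\Phi(z_n)(z-z_n)-(p-p_n)\|\le M\omega^2 .
\]
By \eqref{opial}, $\limsup_n\|p_n-p\|\le\limsup_n\|p_n-\Phi(z)\|\le\Lambda\omega$. Proposition \ref{tube} with $\delta=0$ yields $\limsup_n\langle w_n,p-p_n\rangle\le\kappa(Z)\Lambda^2\omega^2$, which proves (b).

(iv) Apply (iii)(b) to $\Phi(x)=(x,x)$ and $Z=S_1\times S_2$.
\end{proof}

\begin{example}\label{examples}
The following sets are, in general, neither ball-compact nor uniformly subsmooth.
\begin{enumerate}[label=(\alph*)]
\item \emph{Disjunctive constraints.} If $S=\bigcup_{i=1}^m(Q_i+K_i)$, with $Q_i$ $\rho$-uniformly prox-regular and $K_i$ compact, then $\kappa(S)\le1/\rho$. The bound depends neither on $m$ nor on the way the pieces meet.
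\item \emph{Sparsity constraints.} In $\ell^2$, let $S$ be the set of vectors with at most $m$ nonzero entries, or the set $\{x:\sum_i|x_i|^p\le1\}$ with $0<p<1$. Then $\kappa(S)=0$ by Proposition \ref{basic}(iii).
\item \emph{A string above a rough obstacle.} Let $\H=H^1(0,1;\R^2)$, let $b\colon\R\to\R$ be Lipschitz, and let $S=\{u:u_2\ge b(u_1)\text{ on }[0,1]\}$. Let $Z$ be the set defined by the same inequality in $C([0,1];\R^2)$. Adding a constant to $u_2$ shows that
\[
d_S(u)\le\max_{[0,1]}\,(b(u_1)-u_2)^+\le(1+\operatorname{Lip}b)\,d_Z(u).
\]
The embedding of $\H$ into $C([0,1];\R^2)$ is compact, so $\kappa(S)=0$.
\end{enumerate}
\end{example}

\section{Technical assumptions and technical lemmas}\label{sec-hyp}

On the perturbations we use the assumptions of \cite{PTV}, except that we allow the sum of a term of each of the two types considered there. Such sums are classical for differential equations (see \cite{Schmidt}).

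\begin{enumerate}
\item[$(\mathcal H^F)$] The values of $F\colon I\times\H\rightrightarrows\H$ are nonempty, closed and convex, and $t\rightrightarrows\operatorname{gph}F(t,\cdot)$ is measurable. There is $c\in L^1(I;\R_+)$ such that, for a.e. $t$, the graph of $F(t,\cdot)$ is closed in $\H\times\H_w$ and
\[
G(t,x):=F(t,x)\cap c(t)(1+\|x\|)\B\ne\emptyset\quad\text{for all }x\in\H .
\]
\item[$(\mathcal H^F_+)$] One has $F=F_1+F_2$. For each $r>0$ there is $k_r\in L^1(I;\R_+)$ such that, for a.e. $t$,
\[
\beta(F_1(t,A))\le k_r(t)\beta(A),\qquad\langle w-w',x-x'\rangle\le k_r(t)\|x-x'\|^2
\]
for all $A\subset r\B$, $x,x'\in r\B$, $w\in F_2(t,x)$ and $w'\in F_2(t,x')$.
\item[$(\mathcal H^g)$] Let $\Delta:=\{(t,s):0\le s\le t\le T\}$. The map $g\colon\Delta\times\H\to\H$ is measurable in $(t,s)$, and $\|g(t,s,x)\|\le\sigma(t,s)(1+\|x\|)$ with $\sigma\in L^1(\Delta)$. For each $r>0$, the map $g(t,s,\cdot)$ is $\mu_r(t)$-Lipschitz on $r\B$, with $\mu_r\in L^1(I)$.
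\end{enumerate}

The map $C\colon I\times\H\rightrightarrows\H$ has nonempty closed values and satisfies the usual continuity condition.
\begin{enumerate}
\item[$(\mathcal H_1)$] For some absolutely continuous $\zeta\colon I\to\R$ and some $L\in[0,1[$,
\[
\sup_{z\in\H}|d_{C(t,x)}(z)-d_{C(s,y)}(z)|\le|\zeta(t)-\zeta(s)|+L\|x-y\|\qquad(s,t\in I,\ x,y\in\H).
\]
\end{enumerate}
Put $\eta(t):=c(t)+\int_0^t\sigma(t,s)\,ds$. Define an absolutely continuous function $R$ and an integrable function $\nu$ by the linear problem
\begin{equation}\label{Rnu}
\nu=\frac{|\dot\zeta|+(1+L)\eta(1+R)}{1-L},\qquad\dot R=\nu+\eta(1+R),\qquad R(0)=\|x_0\| .
\end{equation}
For $r>0$, let
\[
\mathcal N_r(t):=\{(y,z,v):y\in r\B,\ z\in C(t,y)\cap r\B,\ v\in N_1(C(t,y);z)\}.
\]
The remaining two hypotheses concern one instant at a time.
\begin{enumerate}
\item[$(\mathcal H_2)$] For each $r>0$ and a.e. $t$: if $(y_n,z_n,v_n)\in\mathcal N_r(t)$, $y_n\to x$, $z_n\to x$ and $v_n\wto v$, then $v\in\partial d_{C(t,x)}(x)$.
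\item[$(\mathcal H_3)$] For each $r>0$ there is a measurable $\kappa_r\colon I\to\R_+$, with $\nu\kappa_r\in L^1(I)$, such that for a.e. $t$: if $(y_n,z_n,v_n)\in\mathcal N_r(t)$, $y_n-z_n\to0$ and $z_n\wto z$, then \eqref{ess} holds with $\kappa=\kappa_r(t)$.
\end{enumerate}
The next result derives them from a bound on the essential reach of the individual sets.

\begin{proposition}\label{verify}
Assume $(\mathcal H_1)$. Suppose that $\kappa(C(t,y))\le\kappa_0(t)$ for a.e. $t$ and all $y$, where $\kappa_0\colon I\to\R_+$ is measurable and $\nu\kappa_0\in L^1(I)$. Then $(\mathcal H_2)$ and $(\mathcal H_3)$ hold in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item $C$ does not depend on the state or, more generally, $C(t,y)=D(t)+\phi(t,y)$, where $\phi(t,\cdot)$ is continuous and maps bounded sets into relatively compact sets.
\item For each $t$, the family $(C(t,y))_{y\in\H}$ is equi-uniformly subsmooth, and every bounded sequence $(y_n)$ has a subsequence along which $d_{C(t,y_n)}$ converges uniformly on bounded sets.
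\end{enumerate}
\end{proposition}

\begin{proof}
Let $(y_n,z_n,v_n)\in\mathcal N_r(t)$.

(a) We have $v_n\in N_1(D(t);z_n-\phi(t,y_n))$. Thus $(\mathcal H_2)$ follows from (P2) and (P4). For $(\mathcal H_3)$, we may assume that $\phi(t,y_n)$ converges, and we apply \eqref{ess} to $D(t)$.

(b) In the situation of $(\mathcal H_2)$, the functions $d_{C(t,y_n)}$ converge uniformly to $d_{C(t,x)}$. Lemma \ref{transfer} gives $v_n'\in N_1(C(t,x);z_n')$ with $z_n'\to x$ and $v_n'-v_n\to0$. Hence $v\in\partial d_{C(t,x)}(x)$ by (P2) and (P4).

For $(\mathcal H_3)$, we may assume that $d_{C(t,y_n)}$ converges uniformly on $(r+1)\B$. Given $\varepsilon\in\,]0,1]$, there is $m$ such that Lemma \ref{transfer} applies to $S=C(t,y_n)$ and $S'=C(t,y_m)$ for all $n\ge m$. We apply \eqref{ess} in the set $C(t,y_m)$ to a weakly convergent subsequence of the resulting pairs $(z_n',v_n')$. Then we use \eqref{errors} and let $\varepsilon\to0$.
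\end{proof}

The second condition in (b) is a compactness condition on the dependence on the state, not on the sets. It holds if $C(t,y)=\widetilde C(t,Ky)$, with $K$ a compact linear operator and $\widetilde C(t,\cdot)$ Hausdorff continuous.

\begin{lemma}\label{lemmaF}
Assume $(\mathcal H^F)$ and fix $r>0$. For a.e. $t$, the following assertions hold for all $y_n\in r\B$ and $w_n\in G(t,y_n)$.
\begin{enumerate}[label=(\roman*)]
\item If $(\mathcal H^F_+)$ holds and $y_n\wto y$, then $\limsup_n\langle w_n,y_n-y\rangle\le2k_r(t)\limsup_n\|y_n-y\|^2$.
\item If $y_n\to y$, then $\limsup_n\langle w_n,p\rangle\le\max_{w\in G(t,y)}\langle w,p\rangle$ for all $p\in\H$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write $w_n=w_n^1+w_n^2$ with $w_n^i\in F_i(t,y_n)$. Lemma \ref{beta} handles $w_n^1$. For any fixed $w\in F_2(t,y)$, we have $\langle w_n^2,y_n-y\rangle\le k_r(t)\|y_n-y\|^2+\langle w,y_n-y\rangle$, and the last term tends to $0$. For (ii), the sequence $(w_n)$ is bounded and its weak cluster points lie in $G(t,y)$.
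\end{proof}

In the rest of this section, $(\mathcal H_1)$ holds and $r>0$ is fixed. We set
\[
V(t,u,\lambda):=\overline{\operatorname{conv}}\,\{v:(y,z,v)\in\mathcal N_r(t)\text{ for some }y,z\in u+\lambda\B\}\subset\B .
\]
The next lemma is one step of our scheme. Its proof is Nadler's iteration \cite{Nadler}, carried out with proximal normals.

\begin{lemma}\label{step}
Let $t\in I$, $u\in\H$ and $\lambda,\delta>0$ satisfy $d_{C(t,u)}(u)<(1-L)\lambda$ and $\|u\|+\lambda\le r$. Then there are $\bar x\in\H$ and $v\in V(t,u,\lambda)$ such that $\bar x\in C(t,\bar x)$ and $\|\bar x-u+\lambda v\|\le\delta$.
\end{lemma}

\begin{proof}
Choose $\delta_j>0$ with $\sum_j\delta_j\le\delta$ and $d_{C(t,u)}(u)+2\sum_j\delta_j\le(1-L)\lambda$. Put $z_0:=u$. Given $z_j$, use (P1) to choose $w_j\in z_j+\delta_j\B$ and $z_{j+1}\in\Proj_{C(t,z_j)}(w_j)$. Set
\[
q_j:=w_j-z_{j+1}\in N^P(C(t,z_j);z_{j+1}),\qquad a_j:=\|q_j\|+\delta_j .
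\]
Then $\|z_{j+1}-z_j\|\le a_j\le d_{C(t,z_j)}(z_j)+2\delta_j$. For $j\ge1$, $(\mathcal H_1)$ gives $d_{C(t,z_j)}(z_j)\le La_{j-1}$. Summing these inequalities, we get $\sum_ja_j\le\lambda$. Hence $(z_j)$ stays in $u+\lambda\B\subset r\B$ and converges to a point $\bar x$ with $d_{C(t,\bar x)}(\bar x)=0$.

The set $V(t,u,\lambda)$ contains $0$, and it contains $q_j/\|q_j\|$ whenever $q_j\ne0$. Therefore it contains $v:=\lambda^{-1}\sum_jq_j$. Finally, $\bar x-u+\lambda v=\sum_j(w_j-z_j)$.
\end{proof}

A discrete scheme produces normals at the nodes of a partition, whereas $(\mathcal H_2)$ and $(\mathcal H_3)$ do not relate different instants. We overcome this by choosing the nodes, in the spirit of the Scorza-Dragoni theorem.

\begin{lemma}\label{nodes}
There are partitions $\pi_n$ of $I$, of mesh at most $T/n$, with the following property. Let $\theta_n(t)$ be the smallest node of $\pi_n$ in $[t,T]$. For a.e. $t$, whenever
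\[
u_n\wto x,\qquad\lambda_n\to0,\qquad v_n\in V(\theta_n(t),u_n,\lambda_n)
\]
along an infinite set of indices, one has:
\begin{enumerate}[label=(\roman*)]
\item if $(\mathcal H_3)$ holds, then $\limsup_n\langle v_n,x-u_n\rangle\le\kappa_r(t)\limsup_n\|u_n-x\|^2$;
\item if $(\mathcal H_2)$ holds and $u_n\to x$, then $\limsup_n\langle v_n,p\rangle\le\max\{\langle v,p\rangle:v\in\partial d_{C(t,x)}(x)\}$ for all $p\in\H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The space $X:=(r\B)_w\times\B_w\times[0,2r]\times[0,r^2]\times[-r,r]$ is compact and metrizable. Define a norm-continuous map $\Psi\colon r\B\times r\B\times\B\to X$ by
\[
\Psi(y,z,v):=\bigl(z,\ v,\ \|y-z\|,\ \|z\|^2,\ \langle v,z\rangle\bigr).
\]

\noindent\emph{Claim:} The partitions can be chosen so that, for a.e. $t$, every cluster point of a sequence $\xi_n\in\Psi(\mathcal N_r(\theta_n(t)))$, defined for infinitely many $n$, belongs to the closure of $\Psi(\mathcal N_r(t))$.

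\noindent\emph{Proof of the Claim:} The graph of $\mathcal N_r$ is the union, over $m\ge1$, of the subsets of $I\times r\B\times r\B\times\B$ defined by
\[
d_{C(t,y)}(z)=0,\qquad d_{C(t,y)}(z+v/m)=\|v\|/m .
\]
These sets are closed by $(\mathcal H_1)$. Let $(O_k)$ be a countable base of $X$. Each set $E_k:=\{t:\Psi(\mathcal N_r(t))\cap O_k\ne\emptyset\}$ is the projection of a Borel subset of $I\times\H^3$, so it is Lebesgue measurable. By Lusin's theorem, there are compact sets $K_1\subset K_2\subset\cdots\subset I$, with union of full measure, such that the indicator function of every $E_k$ has a continuous restriction to every $K_i$.

Divide $I$ into $n$ closed cells of equal length. Let $\pi_n$ consist of their endpoints and of the points $\max(K_i\cap J)$, where $J$ is a cell, $i\le n$ and $K_i\cap J\ne\emptyset$. Take $t\in K_i$ with $t/T$ irrational, let $n\ge i$, and let $J$ be the cell containing $t$. Then $t\le\theta_n(t)\le\max(K_i\cap J)$. If the last inequality is strict, then $\theta_n(t)=\max(K_{i'}\cap J)$ for some $i'<i$. In both cases $\theta_n(t)\in K_i$.

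If $O_k$ contains a cluster point of $(\xi_n)$, then $\theta_n(t)\in E_k$ for infinitely many $n$. Since $\theta_n(t)\to t$ within $K_i$, it follows that $t\in E_k$. This proves the Claim.

To prove (i), choose $(y_n,z_n,w_n)\in\mathcal N_r(\theta_n(t))$ with $y_n,z_n\in u_n+\lambda_n\B$ and $\langle v_n,x-u_n\rangle\le\langle w_n,x-u_n\rangle+1/n$. We may assume that $\Psi(y_n,z_n,w_n)$ converges to a point $\xi=(x,w,0,a,b)$. This convergence implies
\begin{equation}\label{limits}
\begin{gathered}
z_n\wto x,\qquad w_n\wto w,\qquad y_n-z_n\to0,\\
\|z_n-x\|^2\to a-\|x\|^2,\qquad\langle w_n,x-z_n\rangle\to\langle w,x\rangle-b .
\end{gathered}
\end{equation}
By the Claim, some sequence in $\mathcal N_r(t)$ also satisfies \eqref{limits}. Applying $(\mathcal H_3)$ to it, we get $\langle w,x\rangle-b\le\kappa_r(t)(a-\|x\|^2)$. Since $z_n-u_n\to0$, this proves (i).

For (ii), choose the triples so that $\langle v_n,p\rangle\le\langle w_n,p\rangle+1/n$ instead. Now $a=\|x\|^2$, so the first two components of the sequence in $\mathcal N_r(t)$ converge strongly to $x$. Then $(\mathcal H_2)$ gives $w\in\partial d_{C(t,x)}(x)$.
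\end{proof}

\section{Volterra Sweeping Processes with Positive Essential Reach}\label{sec-main}

We can now prove the main result of the paper.

\begin{theorem}\label{main}
Assume $(\mathcal H^F)$, $(\mathcal H^F_+)$, $(\mathcal H^g)$ and $(\mathcal H_1)$--$(\mathcal H_3)$, and let $R$ and $\nu$ be given by \eqref{Rnu}. Then \eqref{SP} has an absolutely continuous solution $x$ on $I$. It satisfies $x(t)\in C(t,x(t))$ and $\|x(t)\|\le R(t)$ for all $t$. For a.e. $t$, one has $\|\dot x(t)\|\le\dot R(t)$ and
\begin{equation}\label{reduced}
\dot x(t)\in-\nu(t)\,\partial d_{C(t,x(t))}(x(t))+G(t,x(t))+\int_0^tg(t,s,x(s))\,ds .
\end{equation}
\end{theorem}

\begin{proof}
For $n\ge1$, define $R_n$ and $\nu_n$ by $R_n(0)=\|x_0\|$ and
\[
\nu_n=\frac{|\dot\zeta|+(1+L)\eta(1+R_n)}{1-L}+\frac1n,\qquad\dot R_n=\nu_n+\eta(1+R_n)+\frac1n .
\]
Then $R_n\downarrow R$, and a.e. we have $\nu_n\downarrow\nu$ and $\dot R_n\le\dot R_1$. Put $r:=R_1(T)$, and let $\pi_n$ be the partitions given by Lemma \ref{nodes}. We proceed through three claims.

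\medskip
\noindent\emph{Claim 1:} There are absolutely continuous functions $x_n$, with $x_n(0)=x_0$, $\|\dot x_n\|\le\dot R_n$ and $x_n(t)\in C(t,x_n(t))$ at the nodes of $\pi_n$, such that for a.e. $t$
\begin{equation}\label{scheme}
\dot x_n(t)=-\nu_n(t)v_n(t)+f_n(t)+\int_0^tg(t,s,y_n(s))\,ds+\varepsilon_n(t),
\end{equation}
where
\[
v_n(t)\in V(\theta_n(t),u_n(t),\lambda_n(t)),\qquad f_n(t)\in G(t,y_n(t)),\qquad\|\varepsilon_n(t)\|\le1/n .
\]
Here $y_n$, $u_n$, $\lambda_n$ are step functions, $\|y_n\|\le r$, and $y_n-x_n$, $u_n-x_n$, $\lambda_n$ tend to $0$ uniformly.

\noindent\emph{Proof of Claim 1:} Let $0=t_0<t_1<\cdots$ be the nodes of $\pi_n$, and suppose that the construction has been made on $[0,t_i]$. For $t\in J:=\,]t_i,t_{i+1}]$, put $y_n(t):=x_n(t_i)$, and let $f_n(t)$ be the element of least norm of $F(t,y_n(t))$. This element depends measurably on $t$ by \cite[Lemma 3.1]{PTV}. Set
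\[
h_n(t):=f_n(t)+\int_0^tg(t,s,y_n(s))\,ds,\qquad u:=x_n(t_i)+\int_Jh_n,\qquad\lambda:=\int_J\nu_n .
\]
Since $\|y_n(s)\|\le R_n(t)$ for $s\le t$, we have $\|h_n\|\le\eta(1+R_n)$. Hence $\|u\|+\lambda\le R_n(t_{i+1})\le r$. Moreover, by $(\mathcal H_1)$,
\[
d_{C(t_{i+1},u)}(u)\le\int_J\bigl(|\dot\zeta|+(1+L)\|h_n\|\bigr)<(1-L)\lambda .
\]
Apply Lemma \ref{step} at time $t_{i+1}$, with $\delta=|J|/n$, to obtain $\bar x$ and $v$. On $J$, put
\[
u_n:=u,\qquad\lambda_n:=\lambda,\qquad v_n:=v,\qquad\varepsilon_n:=(\bar x-u+\lambda v)/|J|,
\]
and extend $x_n$ by integrating \eqref{scheme}. Then $x_n(t_{i+1})=\bar x$ and $\|\dot x_n\|\le\dot R_n$, which completes the induction. On $J$, the quantities $\|y_n-x_n\|$, $\|u_n-x_n\|$ and $\lambda_n$ are at most $2\int_J\dot R_1$, so they tend to $0$ uniformly. \hfill$\square$

\medskip
We pass to a subsequence as in Lemma \ref{weak}. Its limit $x$ satisfies $x(0)=x_0$ and $\|x\|\le R$.

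\medskip
\noindent\emph{Claim 2:} $x_n\to x$ uniformly on $I$.

\noindent\emph{Proof of Claim 2:} Put $\omega(t):=\limsup_n\|x_n(t)-x(t)\|$. By equicontinuity, $\omega$ is continuous, and it suffices to show that $\omega\equiv0$. We have
\begin{equation}\label{energy}
\tfrac12\|x_n(t)-x(t)\|^2=\int_0^t\langle\dot x_n(s)-\dot x(s),x_n(s)-x(s)\rangle\,ds ,
\end{equation}
and the integrands are dominated by $2r(\dot R_1+\|\dot x\|)$. We insert \eqref{scheme} and estimate the upper limit of each term at a.e. $s$. The terms containing $\dot x(s)$ and $\varepsilon_n(s)$ tend to $0$. By Lemma \ref{nodes}(i) and Lemma \ref{lemmaF}(i),
\begin{align}
\limsup_n\,\langle-\nu_n(s)v_n(s),x_n(s)-x(s)\rangle&\le\nu(s)\kappa_r(s)\,\omega(s)^2,\label{normal}\\
\limsup_n\,\langle f_n(s),x_n(s)-x(s)\rangle&\le2k_r(s)\,\omega(s)^2 .\notag
\end{align}
From the Volterra term we subtract the fixed vector $\int_0^sg(s,\tau,x(\tau))\,d\tau$, whose product with $x_n(s)-x(s)$ tends to $0$. By $(\mathcal H^g)$ and Fatou's lemma, what remains has upper limit at most $\mu_r(s)\,\omega(s)\int_0^s\omega(\tau)\,d\tau$.

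Let $\Omega(t):=\max_{[0,t]}\omega^2$. Fatou's lemma, applied to \eqref{energy}, now gives
\[
\Omega(t)\le2\int_0^t\bigl(\nu(s)\kappa_r(s)+2k_r(s)+T\mu_r(s)\bigr)\,\Omega(s)\,ds .
\]
The coefficient is integrable, so $\Omega\equiv0$ by Gronwall's lemma. \hfill$\square$

\medskip
\noindent\emph{Claim 3:} $x(t)\in C(t,x(t))$ for all $t$, and \eqref{reduced} holds.

\noindent\emph{Proof of Claim 3:} The first assertion follows from $(\mathcal H_1)$, Claim 2 and the feasibility of $x_n$ at the nodes. For a.e. $t$ and all $p\in\H$, inequality \eqref{mazur}, Lemma \ref{nodes}(ii) and Lemma \ref{lemmaF}(ii) give
\begin{multline*}
\langle\dot x(t),p\rangle\le\nu(t)\max_{v\in\partial d_{C(t,x(t))}(x(t))}\langle-v,p\rangle+\max_{w\in G(t,x(t))}\langle w,p\rangle\\
+\Bigl\langle\int_0^tg(t,s,x(s))\,ds,p\Bigr\rangle .
\end{multline*}
The right-hand side is the support function of the set in \eqref{reduced}. That set is convex and weakly compact, so it contains $\dot x(t)$. \hfill$\square$

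\medskip
By (P2), $x$ solves \eqref{SP}. Finally, \eqref{reduced} yields $\|\dot x\|\le\nu+\eta(1+R)=\dot R$.
\end{proof}

\begin{remark}\label{rem-compact}
Suppose that $C(t,A)\cap r\B$ is relatively compact for all $t$, all $r>0$ and all bounded $A$. Since $d_{C(t,x_n(t))}(x_n(t))\to0$, Claim 2 is then immediate, and $(\mathcal H^F_+)$ and $(\mathcal H_3)$ are not needed. By the proof of Proposition \ref{verify}, $(\mathcal H_2)$ holds for state-independent sets and for equi-uniformly subsmooth families. We thus recover the existence assertions of \cite[Theorems 5.1 and 5.2]{PTV}, the latter without its $\alpha$-far hypothesis. In general, some condition such as $(\mathcal H^F_+)$ is unavoidable, because $C\equiv\H$ is allowed and Peano's theorem fails in infinite dimensions \cite{Godunov}.
\end{remark}

For state-independent sets, Theorem \ref{main} and Proposition \ref{verify}(a) give the following statement.

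\begin{corollary}\label{cor-main}
Assume $(\mathcal H^F)$, $(\mathcal H^F_+)$ and $(\mathcal H^g)$. Let $C\colon I\rightrightarrows\H$ have nonempty closed values and satisfy $(\mathcal H_1)$ with $L=0$, and let $x_0\in C(0)$. Suppose that, for some measurable $\kappa_0\colon I\to\R_+$,
\begin{equation}\label{integrable}
\kappa(C(t))\le\kappa_0(t)\ \text{ for a.e. }t,\qquad\int_0^T\nu(t)\kappa_0(t)\,dt<+\infty .
\end{equation}
Then \eqref{SP} has an absolutely continuous solution. In particular, this is the case if the essential reach of $C(t)$ is bounded away from zero.
\end{corollary}

The corollary applies to absolutely continuous families of the sets in Example \ref{examples}. For instance, it suffices that each $C(t)$ be a finite union of closed convex sets. The number of pieces may be unbounded in $t$, and only their union has to move continuously.

\section{Galerkin-like Method without Ball-Compactness}\label{sec-galerkin}

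In this section $C$ does not depend on the state. We assume that it is \emph{positively $\alpha$-far} (see \cite{HJT,JV-alpha}): there are $\alpha\in\,]0,1]$ and $\rho>0$ such that $\|v\|\ge\alpha$ whenever $t\in I$, $0<d_{C(t)}(y)<\rho$ and $v\in\partial d_{C(t)}(y)$. Define $m$ and $\bar R$ by
\[
m=\frac{|\dot\zeta|+\eta(1+\bar R)}{\alpha^2},\qquad\dot{\bar R}=m+\eta(1+\bar R),\qquad\bar R(0)=\|x_0\| .
\]
The Galerkin-like method of \cite{JV-Galerkin,PTV} replaces \eqref{SP} by
\begin{equation}\label{GL}
\left\{
\begin{aligned}
\dot x_n(t)&\in-m(t)\,\partial d_{C(t)}(P_nx_n(t))+G(t,P_nx_n(t))+\int_0^tg(t,s,P_nx_n(s))\,ds,\\
x_n(0)&=P_nx_0 .
\end{aligned}\right.
\end{equation}
The Approximation Principle \cite[Theorem 4.1]{PTV} provides solutions of such problems with no compactness assumption. The next result concerns their convergence.

\begin{theorem}\label{galerkin}
Assume $(\mathcal H^F)$, $(\mathcal H^F_+)$, $(\mathcal H^g)$ and $(\mathcal H_1)$. Let $C$ be positively $\alpha$-far, with $\kappa(C(t))\le\kappa<+\infty$ for all $t$. For every orthonormal basis and every choice of solutions $x_n$ of \eqref{GL}, a subsequence of $(P_nx_n)$ converges uniformly on $I$ to a solution of \eqref{SP}.
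\end{theorem}

\begin{proof}
Since $\|\dot x_n(t)\|\le m(t)+\eta(t)(1+\max_{[0,t]}\|x_n\|)$, Gronwall's lemma gives $\|x_n\|\le\bar R$ and $\|\dot x_n\|\le\dot{\bar R}$. Pass to a subsequence as in Lemma \ref{weak}, with limit $x$. The functions $y_n:=P_nx_n$ are equicontinuous, and $y_n(t)\wto x(t)$ for all $t$. Put
\[
\omega(t):=\limsup_n\|y_n(t)-x(t)\|,\qquad\varphi(t):=d_{C(t)}(x(t)).
\]
On any interval $[0,\tau]$ where $\omega$ vanishes, the argument of Claim 3 above, with (P4) in place of Lemma \ref{nodes}(ii), shows that
\begin{equation}\label{GLlimit}
\dot x(t)\in-m(t)\,\partial d_{C(t)}(x(t))+G(t,x(t))+\int_0^tg(t,s,x(s))\,ds\quad\text{a.e.}
\end{equation}
It is therefore enough to prove that $\omega$ and $\varphi$ vanish on $I$. Both are continuous and vanish at $0$. Let $[0,\tau]$ be the largest initial interval on which both vanish, and suppose that $\tau<T$.

Fix $\delta\in\,]0,\rho[$ with $\kappa\delta\le1/2$. By equicontinuity, there is $\tau'>\tau$ such that $d_{C(t)}(y_n(t))\le\delta$ on $[0,\tau']$ for all large $n$. Since $P_n$ is an orthogonal projector,
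\[
\tfrac12\|y_n(t)-P_nx(t)\|^2=\int_0^t\langle\dot x_n(s)-\dot x(s),y_n(s)-P_nx(s)\rangle\,ds .
\]
As $P_nx(s)\to x(s)$, we can repeat the proof of Claim 2 on $[0,\tau']$. The only change is that the right-hand side of \eqref{normal} is replaced by $2\kappa\,m(s)\,\omega(s)^2$, which comes from Proposition \ref{tube}. Hence $\omega=0$ on $[0,\tau']$. On that interval, \eqref{GLlimit} holds and $\varphi\le\delta<\rho$.

The function $\varphi$ is absolutely continuous. At a.e. $t\le\tau'$ with $\varphi(t)>0$, write $\dot x(t)=-m(t)v+h$, where $v\in\partial d_{C(t)}(x(t))$ and $\|h\|\le\eta(t)(1+\bar R(t))$. By $(\mathcal H_1)$ and \eqref{semiconcave},
\[
\dot\varphi(t)\le|\dot\zeta(t)|+\langle v,\dot x(t)\rangle\le|\dot\zeta(t)|-\alpha^2m(t)+\|h\|\le0 .
\]
Thus $\varphi=0$ on $[0,\tau']$, which contradicts the choice of $\tau$.
\end{proof}

\section{A Weakly Compact Sweeping Process without Solutions}\label{sec-counter}

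We now show that \eqref{integrable} cannot be replaced by weak compactness, and that finite unions of convex sets cannot be replaced by countable ones.

\begin{theorem}\label{counter}
Let $\H$ be infinite-dimensional. There is a map $C\colon[0,1]\rightrightarrows\H$, which is $\sqrt2$-Lipschitz for the Hausdorff distance and satisfies $0\in C(0)$, such that:
\begin{enumerate}[label=(\roman*)]
\item each $C(t)$ is a weakly compact, countable union of segments;
\item the essential reach of $C(t)$ equals $t$ for all $t\in\,]0,1]$;
\item the problem $\dot x(t)\in-N(C(t);x(t))$, $x(0)=0$, has no absolutely continuous solution on any interval $[0,T']$ with $0<T'\le1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(e_n)_{n\ge0}$ be orthonormal and $t_n:=2^{-n}$. Put $a(0):=0$, and $a(t):=t_{n-1}-t$ for $t\in\,]t_n,t_{n-1}]$, $n\ge1$. Note that $0\le a(t)\le t$. Define
\[
J_0(t):=[a(t),1]\,e_0,\qquad J_n(t):=[t-t_n,t]\,e_0+(t-t_n)e_n\quad(n\ge1,\ t\ge t_n),
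\]
and
\[
C(t):=J_0(t)\cup\bigcup_{n\ge1,\ t_n<t}J_n(t).
\]
Thus, at time $t_n$, the piece $[0,t_n]e_0$ breaks off the segment $[0,1]e_0$ and moves away in the direction $e_0+e_n$, while the segment grows back.

For $t\in[t_n,t_{n-1}]$, including both endpoints, $C(t)$ is the union of $[t_{n-1}-t,1]e_0$ and of the $J_k(t)$ with $k\ge n$. Each of these segments moves with speed at most $\sqrt2$. Moreover, the Hausdorff distance from $C(t)$ to $C(0)$ is at most $t$. Hence $C$ is $\sqrt2$-Lipschitz.

(i) A sequence in $C(t)$ has a subsequence that either stays in one segment or runs through segments $J_{k_n}(t)$ with $k_n\to\infty$. In the second case, it converges weakly to $te_0\in J_0(t)$. So $C(t)$ is weakly compact.

(ii) In \eqref{ess}, only sequences of the second kind matter. For them, $z=te_0$ and $\|z_n-z\|\to t$, so the left-hand side of \eqref{ess} is at most $t$. It equals $t$ for $v_n=-e_{k_n}$, which is a proximal normal because $J_{k_n}(t)$ is at positive distance from the rest of $C(t)$. Hence $\kappa(C(t))=1/t$.

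(iii) Let $x$ be a solution on $[0,T']$. By continuity, $x(t)\in C(t)$ for all $t$. For $n\ge1$, the coordinate $\langle x(t),e_n\rangle$ vanishes for $t\le t_n$, and equals $0$ or $t-t_n$ for $t>t_n$. By continuity, the same alternative holds throughout $]t_n,T']$. The point $x(T')$ has at most one nonzero coordinate of index $n\ge1$, so all these coordinates, except possibly one, vanish identically. Therefore, on some interval $[0,T'']$ with $T''>0$,
\[
x(t)=\xi(t)e_0\quad\text{with}\quad a(t)\le\xi(t)<1 .
\]
For $0<t\le T''$, the set $C(t)$ coincides with $J_0(t)$ near $x(t)$. The inclusion thus gives $\dot\xi=0$ a.e. on $\{\xi>a\}$ and $\dot\xi\ge0$ a.e. on $\{\xi=a\}$. On the latter set we also have $\dot\xi=\dot a=-1$ a.e., so it is a null set. Hence $\xi\equiv0$, which contradicts $\xi\ge a$.
\end{proof}

\begin{remark}
The map $C$ has the Lipschitz selection $t\mapsto te_0$, so the obstruction is not a lack of feasible curves. With $F\equiv\{0\}$ and $g\equiv0$, we have $\nu(t)\kappa(C(t))=\sqrt2/t$, and all the hypotheses of Corollary \ref{cor-main} hold except the integrability in \eqref{integrable}.

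More generally, let $q>0$ be locally integrable on $]0,1]$ with $\int_0^1q=+\infty$, and put
\[
\tau(t):=\exp\Bigl(-\frac1{\sqrt2}\int_t^1q(s)\,ds\Bigr).
\]
Then $\tau$ and its inverse are absolutely continuous. Since the sweeping process is rate independent, the moving set $C\circ\tau$ admits no solution starting at $0$. For this set, $\nu(t)\kappa(C(\tau(t)))=\sqrt2\,\dot\tau(t)/\tau(t)=q(t)$. Thus no such $q$ can replace the integrable bound in \eqref{integrable}.
\end{remark}

This sharpness concerns the class of problems, not each of its members: for a fixed closed set without perturbation, constant functions are solutions whatever the essential reach. The family in Theorem \ref{counter} is not positively $\alpha$-far, and we do not know whether weak compactness suffices for existence within that class.

\end{document}
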